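# Sharp Performance Bounds for Approximate Generalized Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate generalized value iteration (AGVI) contains approximate value iteration, advantage learning and dynamic policy programming as special cases. Let $H$ be the effective horizon and $L$ the number of iterations over which AGVI averages. Under centered noise of size $\sigma$, the performance bound of Kozuno, Uchibe and Doya is of order $\sigma H^2/\sqrt L$, and later work gives $\sigma(H/\sqrt L+H^2/L)$. We determine the worst-case effect of bias and noise on the last policy, up to logarithmic factors, for all values of the two parameters of the algorithm. Under arbitrary martingale noise, a suitable finite inverse temperature replaces $H^2/L$ by $\min\{H^{3/2}/\sqrt L,\,H^{7/4}/L\}$. Under i.i.d. Gaussian noise, the hard maximum replaces it by $H^{3/2}/L$. Matching lower bounds show that both rates are sharp. The Gaussian result rests on a dimension-free inequality for a convex function of two identically distributed Gaussian vectors.

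## 1 Introduction

Value-based reinforcement learning applies dynamic programming updates inexactly, so its guarantees depend on how update errors reach the final policy. For approximate value iteration (AVI) with discount factor $\gamma$, adversarial errors are amplified by $H^2$, where $H=1/(1-\gamma)$ (Scherrer and Lesner 2012).

Kozuno, Uchibe and Doya (2017) introduced AGVI, which has a gap-increasing coefficient $\alpha$ and an inverse temperature $\beta$. Their main theorem shows that AGVI averages errors over about $L=1/(1-\alpha)$ iterations. However, the averaged error is still multiplied by $H^2$, and a finite $\beta$ only worsens the bound. For $\beta=\infty$, Kozuno et al. (2022) obtained an inequality that reduces the amplification of noise to $H/\sqrt L+H^2/L$.

The term $H^2/L$ comes from a sum of about $H$ noise terms along a trajectory. For a fixed trajectory, this sum would have size $\sqrt H$. The difficulty is that the trajectory follows policies computed from the same noise. This paper determines how much that dependence costs.

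Our contributions are:

- a performance bound for all $\alpha$ and $\beta$ under bias and martingale noise, in which a finite $\beta$ lowers the exponent of the horizon (Theorem 1);
- a proof that, for i.i.d. Gaussian noise, the dependence costs only a constant factor, even at $\beta=\infty$ (Theorem 2);
- lower bounds matching both results for all $\alpha$ and $\beta$ (Theorem 3).

Table 1 compares the resulting rates.

| Bound | $\alpha=0$ | $\alpha=\gamma$ | $L$ needed for the rate $H/\sqrt L$ |
|---|---|---|---|
| Kozuno, Uchibe and Doya (2017) | $H^2$ | $H^{3/2}$ | never reached |
| Kozuno et al. (2022), Lemma 9 | $H^2$ | $H$ | $H^2$ |
| Theorem 1: martingale noise, best $\beta$ | $H^{3/2}$ | $H^{3/4}$ | $H^{3/2}$ |
| Theorem 2: i.i.d. Gaussian noise, $\beta=\infty$ | $H^{3/2}$ | $H^{1/2}$ | $H$ |

*Table 1. Long-run loss divided by $\sigma$, including the regularization bias and omitting logarithms. The last two rows are sharp.*

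## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$ and $\|r\|\le r_{\max}$. Here $\|\cdot\|$ is the maximum norm, and $V_{\max}=Hr_{\max}$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$, $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$ and $P^\pi=P\pi$. Then $Q^\pi=(I-\gamma P^\pi)^{-1}r$, and $Q^*=Q^{\pi^*}$ for an optimal policy $\pi^*$.

The mellowmax operator (Asadi and Littman 2017) is
$$
\mathrm m_\beta f(s)=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_a e^{\beta f(s,a)}\Big),\qquad \mathrm m_\infty f(s)=\max_af(s,a).
$$
A random variable $Z$ is *$u$-sub-Gaussian* if $\mathbb E e^{\lambda Z}\le e^{\lambda^2u^2/2}$ for all real $\lambda$. We use the convention $0^0=1$.

### 2.2 Approximate GVI

Fix $\alpha\in[0,1]$, $\beta\in(0,\infty]$ and a deterministic $Q_0$ with $\|Q_0\|\le V_{\max}$. AGVI is the iteration
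$$
Q_{k+1}=r+\gamma P\mathrm m_\beta Q_k+\alpha(Q_k-\mathrm m_\beta Q_k)+\varepsilon_k .\tag{1}
$$
Put $A_k=\sum_{j=0}^{k-1}\alpha^j$. This tends to $L$ if $\alpha<1$, and equals $k$ if $\alpha=1$.

For a policy with $\pi_kQ_k=\mathrm m_\beta Q_k$, Theorem 2 of Kozuno, Uchibe and Doya (2017) states that
$$
\|Q^*-Q^{\pi_k}\|\le\gamma H\frac{1-\alpha}{\beta}\log|\mathcal A|+\frac{2H}{A_{k+1}}\Big(C_k+\sum_{i=0}^k\gamma^i\Big\|\sum_{j=0}^{k-i}\alpha^j\varepsilon_{k-i-j}\Big\|\Big),\tag{2}
$$
where $C_k$ is an initialization term.

We call $\pi_k$ *admissible* if $\pi_kQ_k\ge\mathrm m_\beta Q_k$. This includes the policies in (2), the Boltzmann policy and the greedy policy.

### 2.3 Approximation Errors

**Definition 1.** Let $b\ge0$ and $\sigma>0$. The errors are *of type $(b,\sigma)$* if there are a filtration $(\mathcal F_k)$ and a decomposition $\varepsilon_k=\eta_k+\xi_k$ into $\mathcal F_{k+1}$-measurable parts such that $\|\eta_k\|\le b$, and each $\xi_k(s,a)$ is $\sigma$-sub-Gaussian given $\mathcal F_k$.

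The bias $\eta_k$ may be adversarial. The law of the noise $\xi_k$ may depend on the past, and its entries may be arbitrarily dependent.

## 3 Theoretical Analyses

All proofs are given in the appendices.

### 3.1 Performance Bound for Approximate GVI

Define
$$
\kappa=\min\big\{1,\ (\beta\sigma)^{1/3},\ \beta\sigma A_k\big\},
$$
$$
B_k=\Big(\alpha^k+\gamma^k+(2-\alpha-\gamma)\sum_{j=0}^{k-1}\alpha^j\gamma^{k-1-j}\Big)V_{\max}.
$$
The initialization term $B_k$ is at most $4V_{\max}$, and it decays exponentially if $\alpha<1$.

**Theorem 1 (Performance Bound for AGVI).** *Suppose the errors are of type $(b,\sigma)$. Let $k\ge1$, $\delta\in(0,1)$ and $\iota=\log(8|\mathcal S||\mathcal A|/\delta)$. With probability at least $1-\delta$, every admissible $\pi_k$ satisfies*
$$
\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma H}{A_k}\Big[\frac{\log|\mathcal A|}{2\beta}+B_k+6b(A_k+H)+130\,\sigma\sqrt\iota\,\big(\sqrt{A_k}+\sqrt H+\kappa H\big)\Big].\tag{3}
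$$

**Remark 1.** As $k\to\infty$, the first term of (3) tends to the first term of (2). For $\beta=\infty$ we have $\kappa=1$, and the rates in (3) are those obtained by taking norms in Lemma 9 of Kozuno et al. (2022). The new content is the factor $\kappa$, which replaces $H$ by $\sqrt H+\kappa H$ in the noise term.

### 3.2 Performance Bound under Gaussian Noise

**Theorem 2 (I.i.d. Gaussian Noise).** *In Theorem 1, suppose that the $\eta_j$ are deterministic and the $\xi_j$ are i.i.d. centered Gaussian vectors. Their covariance may be any matrix with diagonal entries at most $\sigma^2$. If $k\ge H\log(eH)$, then the conclusion holds with $\kappa$ replaced by $0$, for every $\beta\in(0,\infty]$.*

**Remark 2.** For advantage learning ($\beta=\infty$) with $b=0$, the long-run loss is therefore $O\big(\sigma\sqrt\iota\,(H/\sqrt L+H^{3/2}/L)\big)$. At $\alpha=\gamma$, this improves (2) by a factor $H$, and the rate from Kozuno et al. (2022) by a factor $\sqrt H$.

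### 3.3 Lower Bounds

**Theorem 3 (Sharpness).** *There is an absolute constant $c>0$ with the following property. Let $H\ge4$, $k\ge H$ and $Q_0=0$. For any $\alpha,\beta,b,\sigma$, put*
$$
\Xi=\frac1\beta+b(A_k+H)+\sigma\big(\sqrt{A_k}+\sqrt H+\kappa H\big).
$$
*There are an MDP with four actions, at most $H+2$ states and $\|r\|\le\Xi/A_k$, and errors of type $(b,\sigma)$, such that with probability at least $1/7$,*
$$
\|Q^*-Q^{\pi_k}\|\ge c\,H\,\Xi/A_k .
$$
*This holds for the greedy policy, and for some policy with $\pi_kQ_k=\mathrm m_\beta Q_k$. The $\eta_j$ are deterministic, and the $\xi_j$ are independent Gaussian vectors. If $\kappa$ is replaced by $0$ in $\Xi$, the $\xi_j$ can also be taken identically distributed.*

**Remark 3.** These MDPs respect a prescribed reward bound $r_{\max}$ whenever $H\Xi/A_k\le V_{\max}$, which is the range in which (3) is informative. Hence every term of Theorems 1 and 2 other than $B_k$ is optimal up to constants and logarithms.

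**Remark 4.** The two noise models have different rates. For AVI, the worst-case loss is of order $\sigma H^2$ under independent Gaussian noise, but of order $\sigma H^{3/2}$ if the noise is also identically distributed.

### 3.4 A Smaller Horizon Exponent with Finite $\beta$

Let $\varphi=\min\{\sqrt{HA_k},H^{3/4}\}$. Up to constants and logarithms, the part of the bracket in (3) that depends on $\beta$ is $1/\beta+\sigma\kappa H$.

This is at most $2\sigma\varphi$ when $\beta=1/(\sigma\varphi)$. It is at least $\sigma\varphi$ for every $\beta$, because $1/x+Hx^{1/3}\ge H^{3/4}$ and $1/x+HA_kx\ge\sqrt{HA_k}$ for all $x>0$.

Since $\varphi\ge\sqrt H$, Theorems 1 and 3 show that the worst-case effect of martingale noise, with the best $\beta$ and including the regularization bias, is of order
$$
\sigma\Big(\frac H{\sqrt{A_k}}+\min\Big\{\frac{H^{3/2}}{\sqrt{A_k}},\frac{H^{7/4}}{A_k}\Big\}\Big).
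$$
With $\beta=\infty$ it is of order $\sigma(H/\sqrt{A_k}+H^2/A_k)$. Thus a finite $\beta$ improves the worst-case order whenever $A_k$ is polynomially smaller than $H^2$.

## 4 Related Work

AGVI extends dynamic policy programming (Azar, Gómez and Kappen 2012) and advantage learning (Bellemare et al. 2016). It was later studied as conservative value iteration (Kozuno, Uchibe and Doya 2019) and, in an equivalent form, as mirror descent value iteration.

For $\alpha=1$, Vieillard et al. (2020) proved a bound linear in $H$, assuming bounded value estimates. We claim no improvement in that case. For $\alpha<1$, their bound has the same error term as (2), and they point out that it shows no benefit from entropy regularization alone.

The closest bound is Lemma 9 of Kozuno et al. (2022), which they use to derive sample complexity results. Our deterministic reduction (Lemma 2) is a variant of the arguments in these two papers.

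Benefits of soft updates were also studied by Fox, Pakman and Tishby (2016), Kozuno, Uchibe and Doya (2019), and Smirnova and Dohmatob (2020). To our knowledge, these works do not determine the horizon dependence under noise.

Our proofs borrow several ideas:

- Theorem 1 controls selection bias by a change of measure, as in PAC-Bayesian analysis and Russo and Zou (2016). The self-bounding argument for the divergence of a Gibbs distribution follows Catoni (2007) and Lever, Laviolette and Shawe-Taylor (2013).
- Theorem 2 integrates along a rotation, as in the Maurey–Pisier argument (Pisier 1986). That argument needs position and velocity to be independent, which fails here. We use convexity instead, and we know of no earlier statement of the resulting Lemma 5.
- The costly self-loop in Theorem 3 follows the example of Scherrer and Lesner (2012).

## 5 Conclusion

We found the worst-case effect of bias, noise and regularization on the last policy of AGVI, up to logarithmic factors. The coefficient $\alpha$ averages the noise, while a finite $\beta$ limits how strongly the policies can select it. For i.i.d. Gaussian noise, no such limit is needed. Whether Theorem 2 extends to all i.i.d. sub-Gaussian noise remains open.

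## Appendix A. Lemmas Related to Mellowmax and Noise

We use the following standard facts. Mellowmax is monotone, convex and non-expansive, and it commutes with adding a function of the state. It lies between the mean and the maximum over actions, and
$$
\mathrm m_\beta f\ge\mathrm m_\infty f-\beta^{-1}\log|\mathcal A|.
$$
For finite $\beta$, its gradient is the Boltzmann policy, proportional to $e^{\beta f}$.

Call a random variable $\Lambda\ge0$ *light* if $\mathbb Ee^{\Lambda^2}\le8|\mathcal S||\mathcal A|$. By Markov's inequality, a light variable is at most $\sqrt\iota$ with probability at least $1-\delta$.

Since $x\mapsto e^{x^2}$ is convex, a convex combination of light variables is light, whatever their dependence. We therefore let $\Lambda$ denote a light variable that may change between occurrences, and we write $c_1\Lambda+c_2\Lambda=(c_1+c_2)\Lambda$ for deterministic $c_1,c_2\ge0$.

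**Lemma 1.**

*(i) If $Z$ is $u$-sub-Gaussian, then $\mathbb Ee^{Z^2/(4u^2)}\le\sqrt2$. Hence, if all entries of a random function $f$ on $\mathcal S$ or $\mathcal S\times\mathcal A$ are $u$-sub-Gaussian, then $\|f\|\le2u\Lambda$.*

*(ii) For finitely many deterministic vectors $c_i$ with $i\ge l$, the sum $\sum_i\langle c_i,\xi_i\rangle$ is $\sigma(\sum_i\|c_i\|_1^2)^{1/2}$-sub-Gaussian given $\mathcal F_l$.*

*Proof.* (i) For an independent standard normal $g$,
$$
\mathbb Ee^{Z^2/(4u^2)}=\mathbb Ee^{gZ/(\sqrt2u)}\le\mathbb Ee^{g^2/4}=\sqrt2 .
$$
Summing over the entries of $f$ gives the second claim.

(ii) The variable $\langle c_i,\xi_i\rangle$ is a convex combination of the variables $\pm\|c_i\|_1\xi_i(s,a)$. By Jensen's inequality, it is $\sigma\|c_i\|_1$-sub-Gaussian given $\mathcal F_i$. Now condition successively. ∎

Put $w_{-1}=0$ and
$$
w_j=\mathrm m_\beta Q_j+\alpha w_{j-1},\qquad W_j=Q_j+\alpha w_{j-1},\qquad d_j=w_j-w_{j-1},
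$$
$$
E_j=\sum_{i<j}\alpha^{j-1-i}\varepsilon_i,\qquad N_j=\sum_{i<j}\alpha^{j-1-i}\xi_i .
$$
Update (1) becomes $W_{j+1}=\alpha W_j+r+\gamma P(w_j-\alpha w_{j-1})+\varepsilon_j$. By induction,
$$
W_j=\alpha^jQ_0+A_jr+E_j+\gamma Pw_{j-1},\qquad w_j=\mathrm m_\beta W_j .\tag{4}
$$
A policy $\pi_k$ is admissible exactly when $\pi_kW_k\ge w_k$.

**Lemma 2.** *Every admissible $\pi_k$ satisfies*
$$
\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma H}{A_k}\Big[\frac{\log|\mathcal A|}{2\beta}+\alpha^kV_{\max}+\|E_k\|+\|d_k\|\Big].
$$

*Proof.* Let $Z=\alpha^kQ_0+E_k-\gamma Pd_k$, so that $W_k=A_kr+\gamma Pw_k+Z$. We have
$$
\pi^*W_k-\beta^{-1}\log|\mathcal A|\le w_k\le\pi_kW_k .
$$
Each $(I-\gamma P^\pi)^{-1}$ is monotone, and $\|(I-\gamma P^\pi)^{-1}Z-Z\|\le\gamma H\|Z\|$. Therefore
$$
A_kQ^*+Z-\gamma H\big(\|Z\|+\beta^{-1}\log|\mathcal A|\big)\le W_k\le A_kQ^{\pi_k}+Z+\gamma H\|Z\| .
$$
Compare the two ends and use $Q^*\ge Q^{\pi_k}$. ∎

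Next, write $W_j=\rho_j+N_j+\gamma Pw_{j-1}$, where $\rho_j=\alpha^jQ_0+A_jr+E_j-N_j$. The increments of $E_j-N_j$ have norm at most $b+(1-\alpha)A_{j-1}b\le2b$. Thus
$$
\|\rho_j-\rho_{j-1}\|\le h_j:=\alpha^{j-1}(2-\alpha-\gamma)V_{\max}+2b .
$$
Let $T_k=\gamma^kV_{\max}+\sum_{j=1}^k\gamma^{k-j}h_j$. By the definition of $B_k$ and Lemma 1,
$$
\alpha^kV_{\max}+\|E_k\|+T_k\le B_k+b(A_k+2H)+2\sigma\sqrt{A_k}\,\Lambda .\tag{5}
$$
For both upper bounds, it remains to control $\|d_k\|-T_k$.

## Appendix B. Proof of Theorem 1

### B.1 Proof Sketch

The increment $d_k$ is bounded by sums of noise increments along trajectories of Boltzmann policies. We split the iterations into blocks of length $n$. In each block, we compare the true trajectory law with the law obtained by switching off the errors of that block.

When $b=0$, the divergence between the two laws is of order $1+\beta^2\sigma^2nA_n^2$. A block therefore contributes about $\sigma\sqrt n+\beta\sigma^2nA_n$. Optimizing over $n$ produces $\kappa$.

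### B.2 Proofs

**Lemma 3.** *Let $\beta<\infty$, $l\ge0$ and $1\le n\le H$. Then*
$$
\|d_{l+n}\|\le\gamma^n\|d_l\|+\sum_{t=0}^{n-1}\gamma^th_{l+n-t}+2nb+55\beta\sigma^2nA_n+6\sigma\sqrt n\,\Lambda .
$$

*Proof.* **Step 1: reduction to paths.** Let $\mu_j$ be the Boltzmann policy of $W_j$. By convexity,
$$
\mu_{j-1}(W_j-W_{j-1})\le d_j\le\mu_j(W_j-W_{j-1}).\tag{6}
$$
For a state $s$ and $p\in\{l+n-1,l+n\}$, let $\nu_{s,p}$ be the law of the path $(s_t,a_t)_{t<n}$ with $s_0=s$, $a_t\sim\mu_{p-t}(\cdot|s_t)$ and transitions $P$. We write $\nu[\cdot]$ for an average over paths, with the errors held fixed. Put
$$
Y=\sum_{t<n}\gamma^t(N_{l+n-t}-N_{l+n-t-1})(s_t,a_t).
$$
Unrolling each side of (6) for $n$ steps gives
$$
\|d_{l+n}\|\le\gamma^n\|d_l\|+\sum_{t<n}\gamma^th_{l+n-t}+\max_{s,p}|\nu_{s,p}[Y]| .\tag{7}
$$

**Step 2: a reference law.** Let $\bar W_j,\bar w_j,\bar\mu_j,\bar\nu_{s,p}$ be the same objects for the run in which $\varepsilon_i$ is replaced by $0$ for all $i\ge l$. They are $\mathcal F_l$-measurable.

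Put $D_j=w_j-\bar w_j$ and $X_j=\sum_{i=l}^{j-1}\alpha^{j-1-i}\varepsilon_i$. Then $D_{l-1}=D_l=0$, and (4) gives, for $j\ge l$,
$$
\beta^{-1}\log(\mu_j/\bar\mu_j)=X_j+\gamma PD_{j-1}-D_j .
$$
Fix $s$ and $p$, and drop them from $\nu$ and $\bar\nu$. Let $G=\sum_{t<n}\gamma^tX_{p-t}(s_t,a_t)$. For either $\omega\in\{\nu,\bar\nu\}$, the last identity telescopes to
$$
\beta^{-1}\,\omega\Big[\sum_{t<n}\gamma^t\log\frac{\mu_{p-t}(a_t|s_t)}{\bar\mu_{p-t}(a_t|s_t)}\Big]=\omega[G]-D_p(s).
$$
For $\omega=\bar\nu$, the left side is at most $0$.

For $\omega=\nu$, the expected log-ratios are nonnegative and sum to $K:=\mathrm{KL}(\nu\|\bar\nu)$. Since $\gamma^{n-1}\ge(1-1/H)^{H-1}\ge1/e$, the left side is at least $K/(e\beta)$. Subtracting the two identities yields
$$
K\le e\beta\,(\nu[G]-\bar\nu[G]).\tag{8}
$$

**Step 3: fixed paths.** On a fixed path, the coefficient vector of each $\xi_i$ in $G$ has $\ell_1$-norm at most $A_n$. Hence, by Lemma 1(ii),
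$$
|G-\sigma A_n\sqrt n\,U_p|\le bnA_n,
$$
where $U_p$ is $1$-sub-Gaussian given $\mathcal F_l$.

For $j>l$ we also have
$$
N_j-N_{j-1}=\xi_{j-1}-(1-\alpha)\sum_{i=l}^{j-2}\alpha^{j-2-i}\xi_i-(1-\alpha)\alpha^{j-1-l}N_l .
$$
So the coefficient vector in $Y$ of each $\xi_i$ with $i\ge l$ has $\ell_1$-norm at most $2$. Consequently,
$$
|Y-2\sigma\sqrt n\,U'|\le\|R\|,\qquad R:=(1-\alpha^n)N_l,
$$
where $U'$ is $1$-sub-Gaussian given $\mathcal F_l$. The entries of $R$ are $\sigma\sqrt n$-sub-Gaussian, because $(1-\alpha^n)^2A_l\le n(1-\alpha)A_l\le n$.

For the rest of the proof, fix $\Lambda\ge0$ by
$$
e^{\Lambda^2}=\sum_{s,p}\bar\nu_{s,p}\big[e^{U_p^2/4}+e^{U'^2/4}\big]+\sum_{s,a}e^{R(s,a)^2/(4\sigma^2n)} .
$$
The reference laws are $\mathcal F_l$-measurable. Hence Lemma 1(i) bounds the expectation by $\sqrt2(4|\mathcal S|+|\mathcal S||\mathcal A|)$, and $\Lambda$ is light. Moreover, $\|R\|\le2\sigma\sqrt n\Lambda$.

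**Step 4: change of measure.** Let $x=\sqrt{K+\Lambda^2}$. We use the Donsker–Varadhan inequality
$$
\omega[f]\le\mathrm{KL}(\omega\|\bar\nu)+\log\bar\nu[e^f]
$$
with $f=U_p^2/4$ and $f=U'^2/4$. It shows that $|\nu[U_p]|$, $|\bar\nu[U_p]|$ and $|\nu[U']|$ are all at most $2x$. By (8),
$$
x^2\le\Lambda^2+4e\beta\sigma A_n\sqrt n\,x+2e\beta bnA_n .
$$
Therefore $x\le4e\beta\sigma A_n\sqrt n+\Lambda+\sqrt{2e\beta bnA_n}$. It follows that
$$
\begin{aligned}
|\nu[Y]|&\le4\sigma\sqrt n\,x+2\sigma\sqrt n\Lambda\\
&\le16e\beta\sigma^2nA_n+6\sigma\sqrt n\Lambda+4n\sqrt{2e\beta\sigma^2A_n\cdot b}\\
&\le20e\beta\sigma^2nA_n+6\sigma\sqrt n\Lambda+2nb ,
\end{aligned}
$$
by the inequality of arithmetic and geometric means. Insert this in (7) and use $20e<55$. ∎

*Proof of Theorem 1.* We claim that
$$
\|d_k\|\le T_k+4bH+110\,\sigma\kappa H+17\sigma(\sqrt H+\kappa H)\Lambda .\tag{9}
$$

Suppose first that $\kappa=1$, which includes $\beta=\infty$. The entries of $N_j-N_{j-1}=\xi_{j-1}-(1-\alpha)N_{j-1}$ are $\sqrt2\sigma$-sub-Gaussian. By non-expansiveness,
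$$
\|d_j\|\le\gamma\|d_{j-1}\|+h_j+3\sigma\Lambda .
$$
Since $\|d_0\|\le V_{\max}$, this gives (9).

Now suppose $\kappa<1$, and fix an integer $1\le n\le H$. Split the iterations into blocks of length $n$, counting backward from $k$. The earliest block may be shorter. Every block length $n'$ satisfies $A_{n'}\le\min\{n,A_k\}$, and $\sum_{q\ge0}\gamma^{qn}\le2H/n$. Lemma 3 gives
$$
\|d_k\|\le T_k+4bH+110H\beta\sigma^2\min\{n,A_k\}+12\sigma Hn^{-1/2}\Lambda .
$$
If $\kappa=\beta\sigma A_k$, take $n=\lfloor H\rfloor$. If $\kappa=(\beta\sigma)^{1/3}$, take $n=\lfloor\min\{H,\kappa^{-2}\}\rfloor$. In both cases,
$$
\beta\sigma\min\{n,A_k\}\le\kappa,\qquad Hn^{-1/2}\le\sqrt2(\sqrt H+\kappa H).
$$
This proves (9).

Combine (9) with (5) and Lemma 2. The resulting light variable is at most $\sqrt\iota$ with probability at least $1-\delta$. Since $\iota\ge1$, (3) follows. ∎

## Appendix C. Proof of Theorem 2

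### C.1 Proof Sketch

Up to small terms, $w_k(s)$ and $w_{k-1}(s)$ are values of one convex function at a Gaussian sequence and at its time shift. Each value may fluctuate much more than $\sigma\sqrt H$, so concentrating them separately does not suffice. We show that their difference obeys the same bound as for a linear function, up to a factor $\pi/2$.

### C.2 Proofs

In this appendix, $|\cdot|$ denotes the Euclidean norm of a vector.

**Lemma 4.** *Let $Z$ be a standard Gaussian vector, $J$ a real skew-symmetric matrix, and $f$ a smooth convex function with $|J\nabla f|\le u$ everywhere. Then $\langle\nabla f(Z),JZ\rangle$ is $u$-sub-Gaussian.*

*Proof.* Fix a real $\lambda$. For every positive semidefinite $M$,
$$
\det(I+\lambda JM)=\det(I+\lambda M^{1/2}JM^{1/2})\ge1,\tag{10}
$$
because the nonzero eigenvalues of a real skew-symmetric matrix form conjugate imaginary pairs.

Let $\Phi(z)=z+\lambda J\nabla f(z)$. By (10), its Jacobian determinant is at least $1$. Also,
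$$
\Phi(z)-\Phi(z')=(I+\lambda JM)(z-z'),
$$
where $M$ is the average Hessian of $f$ on the segment from $z'$ to $z$. So (10) shows that $\Phi$ is injective.

With $\phi$ the standard Gaussian density, a change of variables gives
$$
1\ge\int\phi(\Phi(z))\,dz=\mathbb E\exp\Big(\lambda\langle\nabla f(Z),JZ\rangle-\frac{\lambda^2}2|J\nabla f(Z)|^2\Big).
$$
The claim follows from $|J\nabla f|\le u$. ∎

**Lemma 5.** *Let $X$ and $X'$ be jointly Gaussian, centered and identically distributed. Let $F$ be convex and Lipschitz. Suppose that*
$$
\operatorname{Var}\langle\nabla F(x),X'-X\rangle\le u^2
$$
*for every fixed point $x$ at which $F$ is differentiable. Then $F(X')-F(X)$ is $(\pi u/2)$-sub-Gaussian.*

*Proof.* Mollification preserves convexity and approximates $F$ uniformly. It also preserves the hypothesis, which confines the gradient to a closed convex set. So we may assume that $F$ is smooth.

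Write $X=BZ$ and $X'=B'Z$ with $Z$ standard Gaussian. Since $BB^\top=B'B'^\top$, we have $B'=BO$ for an orthogonal matrix $O$. After appending a zero column to $B$ and $B'$, we may assume $\det O=1$. Then $O=e^J$ for a real skew-symmetric $J$ with spectrum in $i[-\pi,\pi]$.

On $[-\pi,\pi]$ we have $|\theta|\le\frac\pi2|e^{-i\theta}-1|$. Hence $|Jv|\le\frac\pi2|(O^\top-I)v|$ for all $v$. For $f(z)=F(Bz)$, this gives
$$
|J\nabla f(z)|\le\tfrac\pi2\,|(B'-B)^\top\nabla F(Bz)|\le\pi u/2 .
$$
Finally,
$$
F(X')-F(X)=f(e^JZ)-f(Z)=\int_0^1\langle\nabla f(e^{tJ}Z),Je^{tJ}Z\rangle\,dt .
$$
Each $e^{tJ}Z$ is standard Gaussian. Lemma 4 and Jensen's inequality complete the proof. ∎

*Proof of Theorem 2.* **Step 1: a convex function.** The $\rho_j$ are now deterministic. Fix a state $s$. For $x=(x_1,\dots,x_k)$, define $F(x)=v_k(s)$, where
$$
v_0=w_0,\qquad v_j=\mathrm m_\beta(\rho_j+x_j+\gamma Pv_{j-1}).
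$$
The function $F$ is convex, and $|F(x)-F(x')|\le\sum_j\gamma^{k-j}\|x_j-x'_j\|$. Thus every gradient $g=(g_j)$ of $F$ satisfies $\|g_j\|_1\le\gamma^{k-j}$.

We have $F(N_1,\dots,N_k)=w_k(s)$. For the input $x_j=N_{j-1}$, non-expansiveness gives
$$
\|v_j-w_{j-1}\|\le h_j+\gamma\|v_{j-1}-w_{j-2}\|,\qquad\|v_0-w_{-1}\|\le V_{\max}.
$$
Therefore
$$
|d_k(s)|\le T_k+|F(N_1,\dots,N_k)-F(N_0,\dots,N_{k-1})| .\tag{11}
$$

**Step 2: equalizing the laws.** Let $l=\lceil H\rceil$, so that $2\le l\le k$. Let $u_j^2=\sum_{i<j}\alpha^{2i}$ and $R=(u_l/u_{l-1}-1)N_{l-1}$. Since $u_l^2-u_{l-1}^2=\alpha^{2l-2}$ and $u_l\ge\sqrt l\,\alpha^{l-1}$, we have $u_l-u_{l-1}\le l^{-1/2}$. So the entries of $R$ have standard deviation at most $\sigma/\sqrt H$.

Set $X_j=X_j'=0$ for $j<l$, and
$$
X_j=N_j,\qquad X'_j=N_{j-1}+\alpha^{j-l}R\qquad(l\le j\le k).
$$
Let $\Sigma$ be the covariance of $\xi_0$. Both $X_l$ and $X'_l$ have covariance $u_l^2\Sigma$. Afterwards $X_{j+1}=\alpha X_j+\xi_j$ and $X'_{j+1}=\alpha X'_j+\xi_{j-1}$, and each innovation is independent of the past of its own sequence. Hence $X$ and $X'$ have the same law.

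For $j<l$, we have $\|N_j\|\le2\sigma\sqrt H\Lambda$. The assumption on $k$ gives $\sum_{j<l}\gamma^{k-j}\le H\gamma^{k-H}\le1$. Also $H\|R\|\le2\sigma\sqrt H\Lambda$. Replacing the two inputs in (11) by $X$ and $X'$ therefore costs at most $6\sigma\sqrt H\Lambda$, uniformly in $s$.

**Step 3: the variance.** With $\xi_i=0$ for $i<0$, we have for $j\ge l$
$$
X_j-X'_j=\xi_{j-1}-(1-\alpha)\sum_{i\ge0}\alpha^i\xi_{j-2-i}-\alpha^{j-l}R .
$$
Fix a gradient $g$. For each lag $i$, independence shows that $\sum_{j\ge l}\langle g_j,\xi_{j-i}\rangle$ has standard deviation at most $\sigma\sqrt H$. The weights of the lags sum to at most $2$ in absolute value. The term in $R$ contributes a standard deviation of at most $H\cdot\sigma/\sqrt H$.

Thus Lemma 5 applies with $u=3\sigma\sqrt H$, for every $s$. By Lemma 1(i),
$$
\|d_k\|\le T_k+(6+3\pi)\sigma\sqrt H\,\Lambda .
$$
Together with (5) and Lemma 2, this gives (3) with $\kappa=0$. ∎

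## Appendix D. Proof of Theorem 3

### D.1 Proof Sketch

We give one example for each of the six terms of $\Xi$. Three examples are direct. In the other three, the errors make $w_j(y)$ drop at some state $y$. A costly self-loop then looks better than moving to $y$, and a stationary policy pays that cost forever.

### D.2 Proofs

Transitions are deterministic, and unspecified rewards and errors are zero. We use $\gamma\ge3/4$, and $\gamma^i\ge1/2$ for $i\le H/2$. A centered Gaussian variable exceeds its standard deviation with probability greater than $1/7$.

We also use the following observation. Suppose the four actions at a state form two pairs with equal values within each pair. If one pair is strictly better, every admissible policy chooses it with probability at least $1/2$, because mellowmax is at least the mean.

**Lemma 6.** *For each $D\in\{1/(2\beta),\ bA_k/2,\ \sigma\sqrt{A_k/2}\}$, there is an example with at most four states and $\|r\|\le\Xi/A_k$ in which, with probability at least $1/7$, every admissible policy has loss at least $\gamma^2HD/(2A_k)$. Its errors are deterministic or i.i.d. Gaussian.*

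*Proof.* We may assume $D>0$.

For $D=1/(2\beta)$, use no errors and two absorbing states $y$ and $z$. At $y$, every action has reward $-1/(2\beta A_k)$. At $z$, one action has reward $0$ and the other three have reward $-1/(\beta A_k)$.

Let $a_j=A_j/A_k\in(0,1]$ for $1\le j\le k$. By (4),
$$
w_j(y)=\gamma w_{j-1}(y)-\frac{a_j}{2\beta},\qquad w_j(z)=\gamma w_{j-1}(z)+\frac1\beta\log\frac{1+3e^{-a_j}}4 .
$$
By convexity, the logarithm is at most $a_j\log((1+3/e)/4)<-a_j/2$. Hence $w_{k-1}(y)>w_{k-1}(z)$.

Add a state $x$ with two actions leading to $y$ and two leading to $z$. Add a further state whose actions all lead to $x$. An admissible policy moves from $x$ to $y$ with probability at least $1/2$, which gives the claimed loss at the further state.

For the other two values of $D$, use a single state. Actions 3 and 4 have reward $-D/A_k$ and share the error $\zeta_j$. If $\sum_{j<k}\alpha^{k-1-j}\zeta_j>D$, these actions are preferred and the loss is at least $\gamma HD/(2A_k)$.

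For $D=bA_k/2$, take $\zeta_j=b$. For $D=\sigma\sqrt{A_k/2}$, take i.i.d. $\zeta_j\sim\mathcal N(0,\sigma^2)$ and use $\sum_{i<k}\alpha^{2i}\ge A_k/2$. ∎

Call $\gamma w_{k-2}(y)-w_{k-1}(y)$ the *drop* at a state $y$.

**Lemma 7.** *Take an MDP with zero rewards, a state $y$, and $D>0$ with $D\ge6/\beta$. One state, with rewards of size at most $D/(2A_k)$, can be added so that the following holds. Whenever the drop at $y$ is at least $D$, the greedy policy and some policy with $\pi_kQ_k=\mathrm m_\beta Q_k$ both have loss at least $\gamma HD/(4A_k)$.*

*Proof.* At the new state $x$, action 1 leads to $y$ with reward $0$. The other actions stay at $x$. Action 2 has reward $-D/(4A_k)$, and actions 3 and 4 have reward $-D/(2A_k)$. The iterates at the old states are unchanged.

Since $\beta^{-1}\log4\le D/4$, we have $w_{k-1}(x)\ge\gamma w_{k-2}(y)-D/4$. Therefore
$$
W_k(x,2)-W_k(x,1)\ge-D/4+\gamma(D-D/4)>0 .
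$$
So the greedy policy takes action 2.

Moreover, $W_k(x,3)=W_k(x,2)-D/4\le w_k(x)\le W_k(x,2)$. Thus a mixture of actions 2 and 3 attains the mellowmax value at $x$.

Both policies stay at $x$ forever, while the optimal value at $x$ is $0$. This gives the claimed loss at $(x,2)$. ∎

**Lemma 8.** *In a two-state MDP with zero rewards, deterministic errors of size $b$ can produce a drop of at least $bH/24$. I.i.d. Gaussian errors of variance $\sigma^2$ can produce a drop of at least $\sigma\sqrt H/9$ with probability at least $1/7$.*

*Proof.* Let every action switch between the states $y$ and $y'$. Let the error be $\zeta_j$ at $y$ and $-\zeta_j$ at $y'$, for all actions. Then $w_j(y')=-w_j(y)$, and solving (4) gives
$$
w_j(y)=\sum_{i<j}\frac{\alpha^{i+1}-(-\gamma)^{i+1}}{\alpha+\gamma}\,\zeta_{j-1-i}.
$$
Hence the drop at $y$ equals
$$
-\sum_{i=0}^{k-2}\frac{\alpha^i(\alpha-\gamma)+2\gamma(-\gamma)^i}{\alpha+\gamma}\,\zeta_{k-2-i}.
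$$
For one parity of $i$, the two terms in the numerator do not have opposite signs. At least $H/8$ indices $i\le H/2\le k-2$ have this parity. Their coefficients have absolute value at least $\gamma^{i+1}\ge1/3$.

Now take $\zeta_j=\pm b$ with suitable signs, or take i.i.d. $\zeta_j\sim\mathcal N(0,\sigma^2)$. ∎

**Lemma 9.** *Let $\tau$ be an integer with $1\le\tau\le\min\{A_k,H/4\}$. There are an MDP with zero rewards and at most $H+1$ states, and independent Gaussian errors of type $(0,\sigma)$, for which the drop at a fixed state is at least*
$$
c'\sigma H\min\{\tau^{-1/2},\beta\sigma\tau\}
$$
*with probability at least $1/2$. Here $c'\in(0,1)$ is an absolute constant.*

*Proof.* **The MDP.** Let $M=\lfloor H/(4\tau)\rfloor\ge H/(8\tau)$. Take states $y_0,\dots,y_M$, with $y_M$ absorbing. Join $y_q$ to $y_{q+1}$ by a positive and a negative corridor. Each corridor has states at positions $1,\dots,2\tau-1$, where every action moves one step forward.

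At $y_q$, actions 1 and 2 enter the positive corridor, and actions 3 and 4 enter the negative one. We regard these state-action pairs as position $0$ of their corridors. There are $M(4\tau-1)+1\le H+1$ states.

**The errors.** Put $t_q=k-2-2\tau q$ and
$$
g_n=\sum_{i<\tau}\gamma^i\alpha^{n-1-i}\qquad(\tau\le n<2\tau).
$$
From $\tau\le A_k$ we get $\alpha\ge1-1/\tau$, and so $\alpha^{2\tau-2}\ge e^{-2}$. Hence $\tau/15\le g_n\le\tau$.

Let the $\zeta_{q,n}$ be i.i.d. $\mathcal N(0,\sigma^2)$, for $q<M$ and $\tau\le n<2\tau$. In the positive corridor from $y_q$, let the error $\varepsilon_{t_q-n}$ equal

- $\zeta_{q,n}$ at positions $0,\dots,\tau-1$, and
- $-g_n\gamma^{-n}\zeta_{q,n}/(2\tau)$ at position $n$.

The negative corridor receives the opposite errors. The indices $t_q-n$ are distinct and nonnegative. All variances are at most $\sigma^2$, since $\gamma^{-n}\le2$.

**The drop.** Let $f(x)=\beta^{-1}\log\cosh(\beta x)$, or $f(x)=|x|$ if $\beta=\infty$. Let $E_j(q,i)$ be the value of $E_j$ at position $i$ of the positive corridor from $y_q$. By (4), for $t\in\{t_q,t_q+1\}$,
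$$
w_t(y_q)=f\Big(\sum_{i<2\tau}\gamma^iE_{t-i}(q,i)\Big)+\gamma^{2\tau}w_{t-2\tau}(y_{q+1}).
$$
At $t=t_q$, only the positions $i<\tau$ contribute, and the argument of $f$ is $G_q=\sum_ng_n\zeta_{q,n}$. At $t=t_q+1$, these positions contribute $\alpha G_q$, and the remaining positions contribute $-G_q/(2\tau)$.

The function $f$ is even and convex with $f(0)=0$, and $|\alpha-\frac1{2\tau}|\le1-\frac1{2\tau}$. Therefore
$$
w_{k-2}(y_0)=\sum_{q<M}\gamma^{2\tau q}f(G_q),\qquad w_{k-1}(y_0)\le\Big(1-\frac1{2\tau}\Big)w_{k-2}(y_0).
$$
Since $1-\gamma\le1/(4\tau)$, the drop at $y_0$ is at least $w_{k-2}(y_0)/(4\tau)$.

The $G_q$ are independent centered Gaussians with standard deviation at least $\sigma\tau^{3/2}/15$. Each satisfies $|G_q|\ge\sigma\tau^{3/2}/30$ with probability at least $1/2$. So, with probability at least $1/2$, at least $M/2$ of them do. On this event, the drop is at least
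$$
\frac{H}{128\tau^2}\,f\big(\sigma\tau^{3/2}/30\big).
$$
The claim follows from $f(x)\ge\frac13\min\{|x|,\beta x^2\}$. ∎

*Proof of Theorem 3.* Since $\Xi$ is a sum of six terms, it suffices to obtain a constant multiple of $H/A_k$ times each term. Lemma 6 handles $1/\beta$, $bA_k$ and $\sigma\sqrt{A_k}$.

A drop of size $D\le\Xi$ yields an example with loss of order $HD/A_k$. This follows from Lemma 7 if $D\ge6/\beta$, and from the first example of Lemma 6 otherwise. Hence Lemma 8 handles $bH$ and $\sigma\sqrt H$. All errors used so far are deterministic or i.i.d. Gaussian, and no reward bound has involved $\kappa$. This proves the last assertion of the theorem.

For the term $\sigma\kappa H$, take
$$
\tau=\max\big\{1,\ \lfloor\min\{A_k,(\beta\sigma)^{-2/3}\}\rfloor\big\}.
$$
Checking the cases $\beta\sigma\ge1$ and $\beta\sigma<1$ gives $\tau^{-1/2}\ge\kappa$ and $\beta\sigma\tau\ge\kappa/2$.

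If $\tau>H/4$, then $\kappa H\le2\sqrt H$, and this term is already covered. Otherwise, Lemma 9 gives a drop of at least $c'\sigma\kappa H/2$. Every example has at most $H+2$ states and rewards of size at most $\Xi/A_k$. ∎
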